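# Universal Text-Learners Without Uniformity and Without the Halting Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** A universal text-learner identifies every learnable class of recursively enumerable languages when a set of indices for the class is supplied as an oracle. Stephan and Terwijn proved that such learners exist exactly in the degrees above $\mathbf 0''$. Both halves of this theorem are extended here. The lower bound needs no uniformity: it holds even if a new machine may be chosen for every set of indices, and even if this machine may vacillate between finitely many hypotheses with finitely many errors each. Under behaviourally correct convergence, on the other hand, there is a universal learner whose *jump* has degree $\mathbf 0''$, which is optimal, and there are two universal learners which form a minimal pair. The degrees of universal learners are determined for explanatory, vacillatory and behaviourally correct learning with any number of anomalies; exactly three sets of degrees occur. The lower bounds come from a characterization, for every set $X$, of the oracles which learn all learnable classes having an $X$-recursive set of indices.

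## 1 Introduction

In Gold's model [10] a learner is shown the elements of a recursively enumerable language in some order and has to settle on a grammar for it. Let $\Lambda$ be the collection of the classes of languages for which this is possible when the learner need not be computable. These are the classes in which every language $L$ has a *tell-tale*, that is, a finite set $F\subseteq L$ such that no language $H$ of the class satisfies $F\subseteq H\subsetneq L$; see Angluin [1] and Osherson, Stob and Weinstein [15, Proposition 2.4A].

No single oracle suffices for all of $\Lambda$ [11, 15]. Stephan and Terwijn [18] therefore gave the learner access to an arbitrary set $B$ such that the class to be learned is $\mathcal L_B=\{W_e:e\in B\}$. They called a machine *universal* if it succeeds whenever $\mathcal L_B\in\Lambda$. Their main result [18, Theorems 2.2 and 2.3] is that the degrees of universal learners form the cone above $\mathbf 0''$.

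Their lower bound uses two features of the model. First, one machine serves all $B$, so that information can be extracted by changing $B$ and watching the reaction. Second, convergence is syntactic, so that a reaction is visible as a change of index. The present work shows that the first feature can be dropped while the second cannot.

The criteria considered are explanatory (Ex), vacillatory (FEx) and behaviourally correct (BC) learning. A superscript $a$ bounds the number of errors in a hypothesis, and $*$ permits any finite number. The main result, Theorem 4.1, is the following classification.

| Criterion | $A$ computes a universal learner if and only if |
|---|---|
| $\mathrm{Ex}^a$ or $\mathrm{FEx}^a$, $a\in\mathbb N\cup\{*\}$ | $K'\le_T A$ |
| $\mathrm{BC}^a$, $a\in\mathbb N$ | $K'\le_T A\oplus K$ and $A$ is inflating |
| $\mathrm{BC}^*$ | $K'\le_T A\oplus K$ |

Here $K$ is the halting problem, and "inflating" is a condition on cardinalities of recursively enumerable sets given in Definition 2.3. In each row the condition remains necessary if one only asks that every $\mathcal L_B\in\Lambda$ have *some* learner recursive in $A\oplus B$. The three rows describe different sets of degrees. The second contains a degree $\mathbf a<\mathbf 0''$ with $\mathbf a'=\mathbf 0''$, and it has no nonzero lower bound.

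Section 2 constructs the learners. Section 3 determines, for each $X$, the oracles which suffice for the classes $\mathcal L_B\in\Lambda$ with $B\le_T X$. For example, a degree $\mathbf a$ permits Ex-learning of all learnable uniformly recursively enumerable classes if and only if $\mathbf a\ge\mathbf 0'$ and $\mathbf a'\ge\mathbf 0'''$. Section 4 derives the classification by means of the Posner–Robinson theorem. Section 5 constructs inflating oracles which do not compute $K$ and separates the three rows.

The closest earlier results on BC-learning concern decision procedures instead of grammars. Baliga, Case and Jain [2], in their study of the synthesis of learners, showed that a uniformly recursive family with tell-tales has a computable BC-learner. Stephan and Terwijn [18, Section 3] obtained a computable universal BC-learner for sets $B$ of decision procedures, and showed that for recursive sets of this kind universal Ex-learning is possible exactly in the high degrees. For uniformly recursively enumerable classes, de Jongh and Kanazawa [13] characterized computable Ex-learnability by an effective tell-tale condition, and Beros [3] located several learnability notions in the arithmetical hierarchy. Kummer and Stephan [14] studied the ordering of oracles by their learning power. Cipriani, Ritter and San Mauro [8] recently investigated another kind of universality, in which correctness is relaxed until every class of nonempty languages becomes learnable. To the best of the author's knowledge, only the uniform Ex-case of the classification has appeared before.

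Background can be found in [15, 17]. "Recursively enumerable" is abbreviated to r.e. The sets $W_{e,s}$ are the usual increasing finite approximations to $W_e$, with $W_{e,0}=\emptyset$, and $|W_e|\in\mathbb N\cup\{\infty\}$ is the cardinality. $\Phi_d$ is the $d$-th Turing functional. The pairing function satisfies $\langle s,t\rangle\ge s$. A *text* for $L$ is an infinite sequence of numbers and pause symbols in which exactly the numbers in $L$ occur; $T[n]$ is the prefix of $T$ of length $n$. The set of numbers in a string $\sigma$ is $range(\sigma)$, and $\sigma$ is *over* $L$ if $range(\sigma)\subseteq L$. Finally, $U=^aV$ says that the symmetric difference of $U$ and $V$ has at most $a$ elements or, for $a=*$, is finite.

## 2 Universal Learning From Tell-Tale Systems

This section proves the upper bounds. The criteria are the standard ones [5, 6, 10].

**Definition 2.1** A learner $M$ maps strings to indices. It $\mathrm{BC}^a$-*learns* $L$ if, on every text $T$ for $L$, $W_{M(T[n])}=^aL$ for almost all $n$. It $\mathrm{FEx}^a$-*learns* $L$ if in addition it outputs only finitely many indices on each such text, and it $\mathrm{Ex}^a$-*learns* $L$ if in addition these outputs converge. The superscript $0$ is omitted. For any of these criteria $I$, let $I[A]$ be the collection of the classes all of whose members are $I$-learned by one $A$-recursive learner.

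Learners are taken to be total. This loses nothing: a partial learner can be replaced by one which on input $\sigma$ repeats the output for the longest prefix on which the computation halts within $|\sigma|$ steps, and outputs $0$ if there is none.

**Definition 2.2** A set $A$ is $I$-*universal* if there is an oracle machine $M$ such that $M^{A\oplus B}$ $I$-learns $\mathcal L_B$ whenever $\mathcal L_B\in\Lambda$. It is *weakly* $I$-*universal* if $\mathcal L_B\in I[A\oplus B]$ whenever $\mathcal L_B\in\Lambda$.

The collection $\Lambda$ is the same for all criteria. The degrees of the $I$-universal sets are the degrees of the universal $I$-learners in the sense of [18], since $A$ can be coded into the outputs on strings of length one.

**Definition 2.3** A set $A$ is *inflating* if there is a total function $f\le_T A$ such that, for every $e$,

$$|W_{f(e,m)}|\le|W_e|\quad\text{for all }m\le|W_e|;\tag{1}$$

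$$W_{f(e,m)}\text{ is infinite for almost all }m.\tag{2}$$

A set $A$ is *adequate* for $\mathrm{Ex}^a$ and $\mathrm{FEx}^a$ if $K\le_T A$. It is adequate for $\mathrm{BC}^a$, $a\in\mathbb N$, if it is inflating. Every set is adequate for $\mathrm{BC}^*$.

Adequacy is closed upwards under $\le_T$. The set $K$ is inflating: let $f(e,m)$ be $e$ if $m\le|W_e|$ and an index of $\mathbb N$ otherwise.

The next notion is a variant of the effective tell-tale conditions in [1, 13].

**Definition 2.4** A set $S$ is a *tell-tale system* for $\mathcal L$ if

- for every $L\in\mathcal L$ there is $\langle j,s\rangle\in S$ with $W_j=L$;
- whenever $\langle j,s\rangle\in S$, $L\in\mathcal L$ and $W_{j,s}\subseteq L\subseteq W_j$, then $L=W_j$.

**Theorem 2.5** *Let $A$ be adequate for $I$, and let $\mathcal L$ have a tell-tale system $S$ whose complement is r.e. in $A\oplus K$. Then $\mathcal L\in I[A]$. The program of the learner depends only on a program for this enumeration and a program witnessing adequacy.*

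**Proof** Fix a machine which, with oracle $A\oplus K$, halts exactly on the numbers outside $S$. Enumerate a pair $(p,F)$ into $E$ if the machine has a halting computation on $p$ in which all answers about $A$ are correct, all positive answers about $K$ are correct, and $F$ is the finite set of queries to $K$ which are answered negatively. Then $E$ is r.e. in $A$, and

$$p\notin S\iff(\exists F)\,[(p,F)\in E\wedge F\cap K=\emptyset].$$

Let $E_n$ be the part of $E$ enumerated in $n$ steps.

> A string $\sigma$ *admits* $p=\langle j,s\rangle$ if $p\le|\sigma|$, $W_{j,s}\subseteq range(\sigma)\subseteq W_j$, and $F\cap K\ne\emptyset$ for every $F$ with $(p,F)\in E_{|\sigma|}$.

Once the finite set $E_{|\sigma|}$ is known, this is a $\Sigma_1$ condition without any oracle.

Fix $L\in\mathcal L$ and a text $T$ for $L$. Say that $p=\langle j,s\rangle$ *fits* if $p\in S$ and $W_{j,s}\subseteq L\subseteq W_j$. Some pair fits, and every fitting pair has $W_j=L$. A fitting pair is admitted by almost all $T[n]$.

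Any other pair is admitted by only finitely many $T[n]$. Indeed, if $W_{j,s}\not\subseteq L$, it is never admitted. If $L\not\subseteq W_j$, a counterexample eventually occurs in $T$. If $p\notin S$, some $(p,F)$ with $F\cap K=\emptyset$ eventually appears in $E$.

It suffices to treat the criteria Ex, BC and $\mathrm{BC}^*$.

*The criterion* Ex. Since $K\le_T A$, admission is decidable in $A$. The learner outputs the first component of the least admitted pair, or $0$ if there is none. On $T$ it converges to the first component of the least fitting pair.

*The criterion* BC. Let $f\le_T A$ satisfy (1) and (2). Choose a recursive function $c$ with $W_{c(i,j)}=\{r:W_{j,r+1}\subseteq W_i\}$. Then for all $r\in\mathbb N$

$$W_{j,r}\subseteq W_i\iff r\le|W_{c(i,j)}|.\tag{3}$$

Let $m_j(\sigma)$ be the largest $m\le|\sigma|$ with $W_{j,m}\subseteq range(\sigma)$, and put

$$G_{i,j}(\sigma)=\bigcup\{W_{j,r}:r\in\mathbb N,\ r\le|W_{f(c(i,j),m_j(\sigma))}|\}.$$

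This is a subset of $W_j$, and an index for it can be computed from $A$. If $\sigma$ is over $W_i$, then $m_j(\sigma)\le|W_{c(i,j)}|$ by (3). So (1) and (3) give

$$range(\sigma)\subseteq W_i\ \Longrightarrow\ G_{i,j}(\sigma)\subseteq W_i.\tag{4}$$

The learner is the following.

> For $p=\langle j,s\rangle$ let $H_p(\sigma)=\bigcap_{i\le p}G_{i,j}(\sigma)$. On input $\sigma$, output an index for the union of the sets $H_p(\sigma)$ over all $p$ admitted by $\sigma$.

The enumeration of this union needs only $E_{|\sigma|}$ and finitely many values of $f$. The learner obtains these from $A$ and writes them into the index.

For the verification, let $L=W_i$. If $p\ge i$, then $H_p(T[n])\subseteq L$ for all $n$, by (4). For large $n$, every admitted $p<i$ fits, and so $H_p(T[n])\subseteq L$ holds for these $p$ as well. Thus almost all hypotheses are subsets of $L$.

Now take a fitting pair $p=\langle j,s\rangle$. Since $T$ is a text for $W_j$, the numbers $m_j(T[n])$ tend to infinity. Applying (2) to $c(0,j),\dots,c(p,j)$ gives $H_p(T[n])=W_j=L$ for almost all $n$. As $p$ is almost always admitted, almost all hypotheses equal $L$.

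*The criterion* $\mathrm{BC}^*$. Use the same learner with a recursive $f$ such that

$$W_{f(e,m)}=W_e\cup\{t:|W_{e,t}|<m\}.$$

This $f$ satisfies (2), and $W_{f(e,m)}$ is finite whenever $m\le|W_e|<\infty$. Suppose that $\sigma$ is over $W_i$. If $W_{c(i,j)}$ is finite, then $G_{i,j}(\sigma)$ is finite. Otherwise $G_{i,j}(\sigma)\subseteq W_j\subseteq W_i$. So the inclusion in the conclusion of (4) holds up to finitely many elements. Each hypothesis is a finite union of sets $H_p(\sigma)$, and the argument above shows that almost all hypotheses consist of $L$ and finitely many further numbers. ∎

**Theorem 2.6** *If $A$ is adequate for $I$ and $K'\le_T A\oplus K$, then $A$ is $I$-universal.*

**Proof** Let

$$S_B=\{\langle j,s\rangle:j\in B\text{ and no }i\in B\text{ satisfies }W_{j,s}\subseteq W_i\subsetneq W_j\}.\tag{5}$$

If $\mathcal L_B\in\Lambda$, the existence of tell-tales makes $S_B$ a tell-tale system for $\mathcal L_B$. Inclusion of r.e. sets is decidable in $K'$, so one program enumerates the complement of $S_B$ from $A\oplus B\oplus K$ for all $B$. One program also witnesses the adequacy of $A\oplus B$ for all $B$. Hence Theorem 2.5, applied to $A\oplus B$, gives a single machine. ∎

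## 3 Learning Classes of Bounded Complexity

Let $\Lambda_X=\{\mathcal L_B\in\Lambda:B\le_T X\}$. By padding, one obtains the same collection if $B$ is only required to be r.e. in $X$. In particular, $\Lambda_\emptyset$ consists of the learnable uniformly r.e. classes. This section determines when $\Lambda_X\subseteq I[A]$. The lower bounds use the locking sequences of Blum and Blum [4] in their standard variants [5, 15].

**Fact 3.1** *If $M$ $\mathrm{BC}^a$-learns $L$, there is a string $\sigma$ over $L$ such that $W_{M(\sigma\tau)}=^aL$ for all $\tau$ over $L$. For an $\mathrm{FEx}^a$-learner one can require in addition that $M(\sigma\tau)\le|\sigma|$ for all these $\tau$. For an $\mathrm{Ex}^a$-learner one can require that $M(\sigma\tau)=M(\sigma)$.*

Otherwise every string over $L$ has an extension violating the assertion. Alternating such extensions with the symbols of a text for $L$ yields a text on which $M$ fails.

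The first test class is modelled on the well-known class $\{K\cup\{x\}:x\in\mathbb N\}$ from [15]. Throughout this section let

$$P=\{\langle k,r\rangle:r<|W_k|\},\qquad P_t=\{\langle k,r\rangle:k<t,\ r<|W_{k,t}|\},\qquad C_k=\{\langle k,r\rangle:r\in\mathbb N\}.$$

Note that $C_k\subseteq P$ if and only if $W_k$ is infinite.

**Theorem 3.2** *There is a class $\mathcal C\in\Lambda_\emptyset\cap\mathrm{Ex}[K]$ such that, for every criterion $I$, $\mathcal C\in I[A]$ implies that $A$ is adequate for $I$.*

**Proof** Coding triples as numbers, let $U=P\times\mathbb N$, $U_k=(P\cup C_k)\times\mathbb N$ and $\mathcal C=\{U_k:k\in\mathbb N\}$. This class is uniformly r.e., and $U_k=U$ whenever $W_k$ is infinite. A learner with oracle $K$ conjectures $U$ until it sees some $\langle k,r,y\rangle\notin U$, and conjectures $U_k$ afterwards. So $\mathcal C\in\Lambda_\emptyset\cap\mathrm{Ex}[K]$.

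Let $M\le_T A$ learn $\mathcal C$, and choose $\sigma$ for $U$ by Fact 3.1. Let $T_k$ consist of $\sigma$ followed by blocks numbered $1,2,\dots$, where block $m$ lists

$$(P_m\times\{0,\dots,m-1\})\cup\{\langle k,r,y\rangle:r,y<m\}.$$

Let $\sigma_{k,m}$ be the prefix ending with block $m$, and let $\sigma_{k,0}=\sigma$. Then $T_k$ is a text for $U_k$, recursive uniformly in $k$. If $m\le|W_k|$, then $\sigma_{k,m}$ is over $U$.

Suppose first that $M$ is a $\mathrm{BC}^a$-learner with $a\in\mathbb N$. Define $f\le_T A$ by

$$W_{f(k,m)}=\{r:\langle k,r,y\rangle\in W_{M(\sigma_{k,m})}\text{ for more than }a\text{ numbers }y\}.$$

If $m\le|W_k|$, then $W_{M(\sigma_{k,m})}=^aU$, and so $W_{f(k,m)}=\{r:r<|W_k|\}$. For almost all $m$ one has $W_{M(\sigma_{k,m})}=^aU_k$, and so $W_{f(k,m)}=\mathbb N$. Hence $A$ is inflating.

Suppose next that $M$ is an $\mathrm{FEx}^*$-learner; this covers all $\mathrm{Ex}^a$ and $\mathrm{FEx}^a$. With $\sigma$ chosen as for FEx in Fact 3.1, the set

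$$R=\{k:(\exists m)\,[M(\sigma_{k,m})>|\sigma|]\}$$

is r.e. in $A$ and contains no $k$ with $W_k$ infinite. The languages $U_k$ with $W_k$ finite have pairwise infinite symmetric differences. Therefore only finitely many of them have a finite variant with an index at most $|\sigma|$. For all the others, $k\in R$.

So $\{k:W_k\text{ is finite}\}$ differs only finitely from $R$ and is r.e. in $A$. Since $\overline K$ is many-one reducible to this set, $K\le_T A$. ∎

It follows that the inflating oracles are exactly those with which behavioural convergence can replace the halting problem.

**Corollary 3.3** $\mathrm{Ex}[A\oplus K]\subseteq I[A]$ *if and only if $A$ is adequate for $I$.*

**Proof** Necessity follows from Theorem 3.2. Conversely, let $M\le_T A\oplus K$ Ex-learn $\mathcal L$. Put $\langle j,s\rangle$ into $S$ if some $\sigma$ over $W_{j,s}$ with code at most $s$ satisfies $M(\sigma\tau)=j$ for all $\tau$ over $W_j$. The complement of $S$ is r.e. in $A\oplus K$.

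Fact 3.1 gives the first property of a tell-tale system. For the second, let $\sigma$ witness $\langle j,s\rangle\in S$, and let $L\in\mathcal L$ satisfy $W_{j,s}\subseteq L\subseteq W_j$. Then $M$ converges to $j$ on a text for $L$ starting with $\sigma$, so $L=W_j$. Now Theorem 2.5 applies. ∎

The second test class hides the enumeration times of a jump in its tell-tales. A coding of this kind, one level lower and with finite subsets, occurs in [18, Theorem 3.3]. Here the columns $C_k$ make the inclusion of one language in another depend on a $\Pi_2$ statement.

**Theorem 3.4** *For every $X$ there is a class $\mathcal H\in\Lambda_X$ such that $\mathcal H\in\mathrm{BC}^*[A]$ implies $(X\oplus K')'\le_T(A\oplus K)'$.*

**Proof** Let $Y=X\oplus\overline X$ and $Z=(X\oplus K')'$. Fix an enumeration of $Z$ recursive in $X\oplus K'$. There is a set $R$, r.e. in $X$, such that

$$n\text{ enters }Z\text{ exactly at stage }t\iff(\exists k)\,[(n,t,k)\in R\wedge W_k\text{ is infinite}].\tag{6}$$

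To obtain $R$, enumerate the computations which assert the left side using correct answers about $X$ and arbitrary answers about $K'$. The correctness of finitely many answers about $K'$ can be written effectively as $(\exists y)\,\theta(y)$ with $\theta$ in $\Pi_2$. For each computation and each $y$, compute $k$ such that $W_k$ is infinite if and only if $\theta(y)$ holds, and put $(n,t,k)$ into $R$.

Write $[n;U,V]=\{\langle n,x\rangle:x\in U\oplus V\}$, and define

$$\begin{aligned}
L_n&=[n;\,P,\ \mathbb N],\\
L_{n,t}&=[n;\,P_t,\ \{0,\dots,t\}],\\
H_{n,t,k}&=[n;\,P_t\cup C_k,\ \{0,\dots,t\}\cup\{t+k+2\}].
\end{aligned}$$

The finite sets $L_{n,t}$ increase to $L_n$. Moreover $L_{n,t}\subseteq H_{n,t,k}$, and $H_{n,t,k}\subseteq L_n$ holds exactly when $W_k$ is infinite. The class $\mathcal H$ consists of

- $L_{2n}$ for $n\in Y$;
- $L_{2n,t}$ for $n\notin Y$ and all $t$;
- $L_{2n+1}$ for all $n$;
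- $H_{2n+1,t,k}$ for $(n,t,k)\in R$.

It has a set of indices which is r.e. in $X$.

First it is shown that $\mathcal H$ has tell-tales. Languages with different first subscripts are nonempty and disjoint, so only languages with the same first subscript need to be compared. A finite language is its own tell-tale, and for $n\in Y$ the language $L_{2n}$ has no proper subset in $\mathcal H$.

A subset of $H_{2n+1,t,k}$ in $\mathcal H$ has the form $H_{2n+1,t',k'}$ with $t'+k'\le t+k$. There are only finitely many of these, and choosing an element outside each proper one gives a tell-tale.

By (6), $L_{2n+1}$ has no proper subset in $\mathcal H$ if $n\notin Z$. If $n$ enters $Z$ at stage $t$, all its proper subsets in $\mathcal H$ have the form $H_{2n+1,t,k}$ with this $t$. Then $[2n+1;\emptyset,\{t+1\}]$ is a tell-tale. Thus $\mathcal H\in\Lambda_X$.

Now let $M\le_T A$ be a $\mathrm{BC}^*$-learner for $\mathcal H$.

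> A string $\sigma$ is *$n$-large* if it is over $L_n$ and, for every $\tau$ over $L_n$ and every $r$, the set $W_{M(\sigma\tau)}\cap[n;\emptyset,\mathbb N]$ has at least $r$ elements.

This property is $\Pi_1$ in $A\oplus K$, hence decidable in $(A\oplus K)'$. If $L_n\in\mathcal H$, an $n$-large string exists by Fact 3.1. Furthermore,

$$\text{if }\sigma\text{ is }n\text{-large, no }L\in\mathcal H\text{ satisfies }range(\sigma)\subseteq L\subsetneq L_n.\tag{7}$$

Indeed, such an $L$ would meet $[n;\emptyset,\mathbb N]$ in a finite set. On a text for $L$ starting with $\sigma$, every hypothesis from $\sigma$ on would then have infinitely many errors.

If $n\notin Y$, every string over $L_{2n}$ is over some $L_{2n,t}\in\mathcal H$, and so is not $2n$-large by (7). Thus $n\in Y$ if and only if a $2n$-large string exists. Therefore $Y=X\oplus\overline X$ is r.e. in $(A\oplus K)'$. Since also $K'\le_T(A\oplus K)'$, it follows that

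$$X\oplus K'\le_T(A\oplus K)'.\tag{8}$$

Finally, given $n$, use $(A\oplus K)'$ to find a $(2n+1)$-large string $\sigma$ and a number $b$ such that $\sigma$ is over $L_{2n+1,b}$. If $n$ entered $Z$ at a stage $t\ge b$, then (6) would give a language $H_{2n+1,t,k}\in\mathcal H$ contradicting (7). So $n\in Z$ if and only if $n$ enters $Z$ before stage $b$. By (8) this can be decided in $(A\oplus K)'$. ∎

The two test classes account for all obstacles.

**Theorem 3.5** *For all sets $X$ and $A$ and every criterion $I$,*

$$\Lambda_X\subseteq I[A]\iff A\text{ is adequate for }I\text{ and }(X\oplus K')'\le_T(A\oplus K)'.$$

**Proof** Necessity follows from Theorems 3.2 and 3.4, since $I[A]\subseteq\mathrm{BC}^*[A]$.

For sufficiency, let $B\le_T X$ and $\mathcal L_B\in\Lambda$. The system $S_B$ from (5) is recursive in $(X\oplus K')'$, and therefore $\Sigma_2$ in $A\oplus K$. Write

$$\langle j,s\rangle\in S_B\iff(\exists t)\,Q(j,s,t),$$

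where $Q$ is $\Pi_1$ in $A\oplus K$. Since $W_{j,s}\subseteq W_{j,\langle s,t\rangle}$, the set $\{\langle j,\langle s,t\rangle\rangle:Q(j,s,t)\}$ is again a tell-tale system for $\mathcal L_B$. Its complement is r.e. in $A\oplus K$, so Theorem 2.5 applies. ∎

In particular, $\Lambda_\emptyset\subseteq\mathrm{Ex}[A]$ if and only if $K\le_T A$ and $K''\le_T A'$. The existence of incomplete high r.e. degrees [17], relativized to $K$, provides such a set $A<_TK'$. So the nonuniform lower bound in the next section cannot be proved with recursive sets $B$ alone.

## 4 The Degrees of Universal Learners

Theorem 3.5 constrains the jump of $A\oplus K$. The step to $A\oplus K$ itself uses the theorem of Posner and Robinson [16] in relativized form: *if $Z\not\le_T Y$, there is a set $X\ge_T Y$ with $X'\le_T X\oplus Z$.*

**Theorem 4.1** *Let $I$ be $\mathrm{Ex}^a$, $\mathrm{FEx}^a$ or $\mathrm{BC}^a$, where $a\in\mathbb N\cup\{*\}$. For every set $A$ the following are equivalent.*

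(a) *$A$ is $I$-universal.*

(b) *$A$ is weakly $I$-universal.*

(c) *$A$ is adequate for $I$ and $K'\le_T A\oplus K$.*

*For $\mathrm{Ex}^a$ and $\mathrm{FEx}^a$, condition* (c) *says that $K'\le_T A$.*

**Proof** Theorem 2.6 shows that (c) implies (a), and (a) clearly implies (b).

Assume (b). The class $\mathcal C$ of Theorem 3.2 has a recursive set of indices. Hence $\mathcal C\in I[A]$, and $A$ is adequate for $I$.

Suppose that $K'\not\le_T A\oplus K$. Choose $X\ge_T A\oplus K$ with $X'\le_T X\oplus K'$. Let $\mathcal H=\mathcal L_B$, with $B\le_T X$, be the class given by Theorem 3.4 for this $X$. By (b),

$$\mathcal H\in I[A\oplus B]\subseteq\mathrm{BC}^*[X].$$

Theorem 3.4, with $X$ as the oracle of the learner, now yields

$$X''\le_T(X\oplus K')'\le_T(X\oplus K)'\equiv_T X',$$

which is impossible. ∎

The equivalence of (a) and (c) for Ex is the theorem of Stephan and Terwijn. Their lower bound now takes the following form, in which one set $B$ defeats all machines at once.

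**Corollary 4.2** *If $K'\not\le_T A$, there is a set $B$ such that $\mathcal L_B\in\Lambda$ but no learner recursive in $A\oplus B$ learns $\mathcal L_B$, even under the criterion $\mathrm{FEx}^*$.*

## 5 Universal Learners Which Avoid the Halting Problem

If every inflating set computed $K$, the BC-universal sets would again be those above $K'$. This section shows that inflating sets can avoid any nontrivial cone.

Two basis theorems of Jockusch and Soare [12] are used in relativized form. Let $\mathcal Q$ be a nonempty class of sets which is $\Pi^0_1$ in $V$.

- There is $Y\in\mathcal Q$ with $(V\oplus Y)'\le_T V'$, and an index of this reduction can be found from an index of $\mathcal Q$.
- If none of $D_0,D_1,\dots$ is recursive in $V$, there is $Y\in\mathcal Q$ such that none of them is recursive in $V\oplus Y$.

The construction has to respect a complicated set $\Gamma$ without asking about $\Gamma$ in its forcing questions. It quantifies instead over a compact class of possible candidates for $\Gamma$. This device is familiar from cone avoidance in Ramsey theory; see Dzhafarov and Jockusch [9].

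**Theorem 5.1**

(a) *For every $Z\ge_T K'$ there is an inflating set $A$ with $A'\equiv_T A\oplus K\equiv_T Z$.*

(b) *For every $Z$ and all nonrecursive sets $D_0,D_1,\dots$ there is an inflating set $A$ such that $Z\le_T A\oplus K$ and no $D_i$ is recursive in $A$.*

**Proof** Let $t(n)$ be the stage at which $n$ enters $K$, with $t(n)=\infty$ for $n\notin K$. Put

$$J(m,n)=\{x\in\mathbb N:m\le x<m+t(n)\}.$$

Call a triple $(e,m,n)$ *short* if $n\in K$ and *long* otherwise. It *avoids* a set $V\subseteq\mathbb N^2$ if $(e,x)\notin V$ for all $x\in J(m,n)$. A *$V$-sequence* is a finite, possibly empty, sequence of short triples which avoid $V$. The $V$-sequences can be enumerated uniformly from $V$. Let

$$\Gamma=\{(e,|W_e|):W_e\text{ is finite}\}.$$

The oracle $A$ will be an infinite sequence of triples, identified with its graph, with these properties:

> Every triple of $A$ avoids $\Gamma$. For each $e$, exactly one long triple $(e,m,n)$ occurs in $A$, and it satisfies $m\equiv Z(e)\pmod 2$.

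Then $Z\le_T A\oplus K$, because $K$ recognizes the long triples.

Also, $A$ is inflating. Let $W_{f(e,r)}$ be the union of the intervals $J(m,n)$ such that $m\le r$ and $(e,m,n)$ is among the first $r$ triples of $A$. The long triple for $e$ gives (2). If $r\le|W_e|<\infty$, each of these intervals starts at or below $|W_e|$ and omits $|W_e|$, so all its elements are smaller than $|W_e|$. This gives (1), which is trivial for infinite $W_e$.

A *condition* is a triple $(\alpha,V,N)$ such that

- $\alpha$ is a finite sequence of triples avoiding $\Gamma$;
- $V\subseteq\mathbb N^2$, each column $\{x:(e,x)\in V\}$ is finite, and $K\not\le_T V$;
- $N$ is a finite set of numbers satisfying

$$\Phi_d^{\alpha\beta}(d)\uparrow\quad\text{for all }d\in N\text{ and all }V\text{-sequences }\beta.\tag{9}$$

A computation with a finite oracle diverges if it asks a question beyond that oracle. The construction starts with $\alpha$, $V$ and $N$ empty. It only extends $\alpha$ and enlarges $V$ and $N$, and $A$ is the limit of the sequences $\alpha$. By (9) with $\beta$ empty, $\Phi_d^A(d)\uparrow$ for every $d$ which is ever put into $N$. There are two kinds of steps.

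*The coding step for $e$.* Choose $m\equiv Z(e)\pmod 2$ larger than every $x$ with $(e,x)\in V\cup\Gamma$. Then $(e,m,n)$ avoids $V\cup\Gamma$ for all $n$. Let

$$R=\{n:\Phi_d^{\alpha(e,m,n)\beta}(d)\downarrow\text{ for some }d\in N\text{ and some }V\text{-sequence }\beta\}.$$

This set is r.e. in $V$. If $n\in K$, then $(e,m,n)\beta$ is a $V$-sequence whenever $\beta$ is, so $n\notin R$ by (9). Thus $R\subseteq\overline K$. Equality would give $K\le_T V$, so there is some $n\notin K\cup R$. Append the long triple $(e,m,n)$ to $\alpha$. Since $n\notin R$, property (9) is preserved.

*The jump step for $d$.* Let $\mathcal Q_d$ be the class of all $Y\subseteq\mathbb N^2$ which have at most one element in each column and satisfy $\Phi_d^{\alpha\beta}(d)\uparrow$ for all $(V\cup Y)$-sequences $\beta$. This class is $\Pi^0_1$ in $V$, uniformly in $d$ and $\alpha$.

If $\mathcal Q_d$ is empty, then in particular $\Gamma\notin\mathcal Q_d$. Since $\Gamma$ has at most one element in each column, some $(V\cup\Gamma)$-sequence $\beta$ satisfies $\Phi_d^{\alpha\beta}(d)\downarrow$. Append $\beta$ to $\alpha$. This preserves (9), as concatenations of $V$-sequences are $V$-sequences, and it ensures $d\in A'$.

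If $\mathcal Q_d$ is not empty, choose $Y\in\mathcal Q_d$ with $K\not\le_T V\oplus Y$, in the way specified below. Replace $V$ by $V\cup Y$ and add $d$ to $N$. The columns stay finite. Property (9) holds for $d$ by the choice of $Y$, and for the old members of $N$ because every $(V\cup Y)$-sequence is a $V$-sequence. This ensures $d\notin A'$.

For (a), alternate the coding steps for $e=0,1,\dots$ with the jump steps for $d=0,1,\dots$. Choose each $Y$ by the first basis theorem. Then $V$ is low at every stage, and an index for $V'\le_T K$ is available. With $V'$ one can bound a column of $V$, decide $R$ and decide whether $\mathcal Q_d$ is empty. Since also $\Gamma\le_T K'\le_T Z$, the whole construction is recursive in $Z$. Hence

$$A'\le_T Z\le_T A\oplus K\le_T A'.$$

For (b), add $K$ to the list of the $D_i$. Choose each $Y$ by the second basis theorem, so that no $D_i$ is recursive in $V$ at any stage. Alternate the coding steps with the following action for each pair $(c,i)$.

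For $x\in\mathbb N$ and $y\in\{0,1\}$, compute an index $d(x,y)$ of a functional which, on any input and oracle, halts exactly if $\Phi_c$ with that oracle outputs $y$ on input $x$. By compactness, the sets

$$E_y=\{x:\mathcal Q_{d(x,y)}=\emptyset\}$$

are r.e. in $V$. Since $D_i\not\le_T V$, it is impossible that both $E_1=D_i$ and $E_0=\overline{D_i}$. So there are $x$ and $y$ such that either $x\in E_y$ and $D_i(x)\ne y$, or $x\notin E_y$ and $D_i(x)=y$. Perform the jump step for $d(x,y)$. It makes $\Phi_c^A(x)=y$ true in the first case and false in the second. In both cases $\Phi_c^A\ne D_i$. ∎

**Theorem 5.2** *There is a universal BC-learner whose degree $\mathbf a$ satisfies $\mathbf a'=\mathbf 0''$ and $\mathbf a\not\ge\mathbf 0'$, and this jump is the least possible. For any countably many nonrecursive sets there is a universal BC-learner which computes none of them. There are two universal BC-learners whose degrees form a minimal pair.*

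**Proof** Take $Z=K'$ in Theorem 5.1. The resulting sets are BC-universal by Theorem 4.1. The set from part (a) does not compute $K$, since otherwise $A\equiv_T A\oplus K\equiv_T A'$. Every BC-universal set satisfies $K'\le_T A\oplus K\le_T A'$, so the jump is optimal and no such set is recursive.

Part (b) gives the second assertion. For the third, fix one BC-universal set and apply the second assertion to the nonrecursive sets below it. ∎

Similarly, Theorems 3.5 and 5.1(b), with $X=B$ and $Z=B\oplus K'$, show that each class $\mathcal L_B\in\Lambda$ has a BC-learner which avoids any prescribed nontrivial cone, even without access to $B$. For vacillatory learning this fails already for the class $\mathcal C$.

It remains to separate the last two rows of the classification. That an unbounded finite number of anomalies can add much power is known from function learning, where Harrington showed that all recursive functions are $\mathrm{BC}^*$-learnable [7].

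**Theorem 5.3** *The degrees of universal Ex-learners are properly contained in those of universal BC-learners, and these are properly contained in those of universal $\mathrm{BC}^*$-learners. Both differences contain degrees below $\mathbf 0''$.*

**Proof** Theorem 5.2 settles the first difference. For the second, the proof of Friedberg's jump inversion theorem [17] gives a 1-generic set $G$ with $G\oplus K\equiv_T K'$. By Theorem 4.1 it is $\mathrm{BC}^*$-universal, and it suffices to show that $G$ is not inflating.

Suppose that $f\le_T G$ satisfies (1) and (2). Let $g(e)$ be the first $m$ found, by dovetailing, with $|W_{f(e,m)}|>m$. By (2), $g$ is total, say $g=\Phi_c^G$. By (1), $g(e)\ne|W_e|$ for all $e$.

The recursion theorem gives, effectively in a binary string $\rho$, an index $e_\rho$ which behaves as follows.

> Search for an extension $\rho^+$ of $\rho$ such that $\Phi_c^{\rho^+}(e_\rho)$ converges. For the first one found, enumerate exactly $\Phi_c^{\rho^+}(e_\rho)$ numbers into $W_{e_\rho}$.

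The strings $\rho^+$ found in this way form an r.e. set. Every prefix of $G$ has an extension in this set, since $g$ is total. By 1-genericity some $\rho^+$ is a prefix of $G$. Then $g(e_\rho)=|W_{e_\rho}|$, a contradiction. ∎
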